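\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bvt}{\boldsymbol\vartheta}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bo}{\boldsymbol o}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Mean Field Theory of Two-Layer Neural Networks\\ at the Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

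\begin{abstract}
The mean field theory of Mei, Montanari and Nguyen replaces stochastic gradient descent (SGD) on a two-layer network by a partial differential equation (PDE). For $N$ neurons, $D$ parameters per neuron and step size $\eps$, the best general bound on the resulting error is of order $N^{-1/2}+\sqrt{\eps D}$, up to logarithms. Is the second term necessary? What describes SGD when $\eps D$ is of order one, so that the number of samples is proportional to the dimension?

We prove that a closed deterministic system, for the mean and covariance of a Gaussian field, tracks SGD with error $O(N^{-1/2}+\eps^{1/2})$ for every $\eps=O(1/D)$. The dimension does not appear in this bound, and no deterministic description has a better rate. The result holds for smooth bounded activations and arbitrary sub-Gaussian data. We also determine the worst-case error of the original PDE: with one more derivative, $\sqrt{\eps D}$ improves to $\eps D$, and this is optimal.
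\end{abstract}

\tableofcontents

\section{Introduction}

Wide two-layer networks are among the few nonlinear models whose training admits an exact asymptotic description. The practical value of this description depends on how wide the network must be, and on how small the steps must be, for it to apply. This paper concerns the second requirement.

The data are pairs $(x,y)\in\R^d\times\R$. A network with parameters $\bth=(\theta_1,\dots,\theta_N)\in(\R^D)^N$ has prediction and risk
\[
\hat y(x;\bth)=\frac1N\sum_{i=1}^N\sigma_*(x;\theta_i),\qquad R_N(\bth)=\E\big(y-\hat y(x;\bth)\big)^2 .
\]
It is initialized with $\theta_i^0\sim_{iid}\rho_0$ and trained with step sizes $s_k=\eps\,\xi(k\eps)$:
\begin{equation}\label{eq:SGD}
\theta_i^{k+1}=(1-2\lambda s_k)\theta_i^k+2s_k\big(y_k-\hat y(x_k;\bth^k)\big)\nabla_\theta\sigma_*(x_k;\theta_i^k)+\sqrt{4s_k/\beta}\;g_i^k ,
\end{equation}
where $g_i^k\sim_{iid}\mathsf N(0,I_D)$. \emph{Plain SGD} is the case $\lambda=0$, $\beta=\infty$.

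\medskip
\noindent\emph{One-pass assumption.} Each step uses a fresh independent sample $(x_k,y_k)$.
\medskip

Let $V(\theta)=-\E[y\sigma_*(x;\theta)]$ and $U(\theta,\theta')=\E[\sigma_*(x;\theta)\sigma_*(x;\theta')]$. As $N\to\infty$ and $\eps\to0$, the empirical distribution of the neurons follows the \emph{distributional dynamics} (DD) \cite{MMN18,CB18,RV18,SS20}:
\begin{equation}\label{eq:DD}
\partial_t\rho_t=2\xi(t)\nabla\cdot\Big[\rho_t\nabla\Big(V+\int U(\cdot,\theta')\rho_t(d\theta')+\frac\lambda2|\theta|^2\Big)\Big]+\frac{2\xi(t)}{\beta}\Delta\rho_t .
\end{equation}
It predicts the risk $R(\rho_t)=\E(y-\int\sigma_*(x;\theta)\rho_t(d\theta))^2$. The main approximation theorem of Mei, Montanari and Nguyen \cite[Theorem 3]{MMN18} bounds the error of this prediction up to time $T$ by
\begin{equation}\label{eq:MMN}
Ce^{CT}\sqrt{1/N\vee\eps}\;\big(\sqrt{D+\log(N/\eps)}+z\big)
\end{equation}
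with probability $1-e^{-z^2}$. Mei, Misiakiewicz and Montanari \cite[Theorem 1(A)]{MMM19} removed the dimension from the width term. For plain SGD their bound is
\begin{equation}\label{eq:MMM}
Ce^{CT}\Big[\frac{\sqrt{\log N}+z}{\sqrt N}+\sqrt\eps\,\big(\sqrt{D+\log N}+z\big)\Big].
\end{equation}
Later work has improved the dependence on $T$ under additional hypotheses \cite{CRW22,SWN23,GNS26,GB26}. To our knowledge, \eqref{eq:MMM} is still the best dependence on $\eps$ and $D$ for general data. It requires $\eps D\ll1$, and hence a number of samples $T/\eps\gg D$.

The critical scale $\eps\asymp1/D$ has its own literature, which starts with Saad and Solla \cite{SS95}. For isotropic Gaussian inputs and a teacher network, the overlaps between weight vectors obey closed equations \cite{G19}. These are accurate to order $\sqrt\eps$ \cite{V22}, and they were connected to the DD, when the gradient noise is negligible, in \cite{ASKL23}. A general theory of such summary statistics is developed in \cite{BGJ22}. Extensions cover least squares \cite{PPAP22}, anisotropic Gaussians and their mixtures \cite{CPPS23,CS25}, and mixtures of product measures with delocalized initialization \cite{GJ25}, all at bounded width. For nonlinear networks, these equations close because of the special form of the data distribution. For general data, stochastic modified equations and flows \cite{LTE19,GKK23} approximate SGD to higher order in $\eps$. They are random dynamics, and their error is analyzed in fixed dimension.

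We give a deterministic description at the critical scale for general data and arbitrary width.
\begin{itemize}
\item For smooth activations, sub-Gaussian inputs and every $\eps=O(1/D)$, a corrected dynamics approximates SGD with error
\[
Ce^{CT}\sqrt{1/N\vee\eps}\;\big(\sqrt{\log(N\wedge\eps^{-1})}+z\big)
\]
(Theorem \ref{thm:main}). Thus $D$ disappears from \eqref{eq:MMN}. At any fixed time, so does the logarithm.
\item The DD itself satisfies the same bound with an additional term $Ce^{CT}\eps D$, provided $V$ and $U$ have one more derivative than \cite[Theorem 3]{MMN18} assumes (Theorem \ref{thm:DD}).
\item None of the rates $N^{-1/2}$, $\eps^{1/2}$, $\eps D$ can be improved (Proposition \ref{prop:lower}).
\end{itemize}
To guarantee accuracy $\eta$ at a fixed time, \eqref{eq:MMM} calls for order $D/\eta^2$ samples. Theorem \ref{thm:DD} lowers this to $D/\eta+1/\eta^2$, and Theorem \ref{thm:main} to $D+1/\eta^2$.

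\subsection{An informal overview}

Consider plain SGD with $\sigma_*(x;\theta)=\sigma(\ip{\theta}{x})$. In one unit of time, gradient noise displaces a neuron by about $\sqrt\eps$ in each direction, and by $\sqrt{\eps D}$ in total. At the critical scale this displacement is of order one. All neurons see the same samples, so their displacements are correlated and do not average out as $N\to\infty$.

We therefore track these correlations. Label each neuron by its initial weight $u$, and let $\nu=\rho_0$ be the law of the labels. We model the weights at time $t$ by $\Theta_t(u)=u+Y_t(u)$, where $Y_t$ is a Gaussian field with
\[
m_t(u)=\E Y_t(u)\in\R^D,\qquad Q_t(u,v)=\Cov\big(Y_t(u),Y_t(v)\big)\in\R^{D\times D}.
\]
For a sample $(x,y)$ independent of the field, set
\begin{gather*}
\hat y_t(x)=\int\sigma_*(x;\Theta_t(u))\,\nu(du),\qquad F_t(u)=2\big(y-\hat y_t(x)\big)\nabla_\theta\sigma_*(x;\Theta_t(u)),\\
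X_t(u)=F_t(u)-2\lambda Y_t(u),
\end{gather*}
where we keep $\lambda$ for later use. The \emph{Gaussian distributional dynamics} (GDD) is
\begin{equation}\label{eq:GDD}
\begin{aligned}
\partial_tm_t(u)&=\xi(t)\,\E X_t(u),\\
\partial_tQ_t(u,v)&=\xi(t)\big[\Cov(X_t(u),Y_t(v))+\Cov(Y_t(u),X_t(v))\big]+\eps\,\xi(t)^2\,\E\big[F_t(u)F_t(v)^\sT\big],
\end{aligned}
\end{equation}
started from $m_0=0$, $Q_0=0$. Expectations are over the field and the sample. They are determined by $(m_t,Q_t)$, so the system is closed and deterministic. Its prediction for the risk is $\bar R_t=\E(y-\hat y_t(x))^2$. If the last term in \eqref{eq:GDD} is dropped, then $Q_t=0$ and we recover the characteristics of the DD.

Closing moment equations with a Gaussian law is a classical approximation \cite[Chapter 9]{SaSo19}, and moment equations for SGD are also studied in \cite{SM26}. Our contribution is to prove that this closure is asymptotically exact, although the fluctuations are too large to linearize. The reason is that a sample $x$ sees a neuron only through the number $\ip{\theta}{x}$. The covariance $Q_t$ has trace of order $\eps D$, but operator norm of order $\eps$. Conditioning on $\ip{\Theta_t(u)}{x}$ therefore shifts the field by only $|Q_tx|\approx\eps\sqrt D$. The closure error is of second order in this shift and carries one factor $|x|\approx\sqrt D$ from the gradient. This gives $\eps^2D^{3/2}=O(\sqrt\eps)$.

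The proof combines this observation with three known tools: backward telescoping from weak error analysis \cite{TT90}, as used for SGD in \cite{LTE19,GKK23}; Gaussian covariance interpolation \cite{HPS98}; and the uniform smoothness of $L^q$ \cite{Pin94}.

\section{Examples}

The examples below are chosen so that everything can be computed. They use plain SGD with $\xi=1$ and $\sigma_*(x;\theta)=\sigma(\ip{\theta}{x})$.

\subsection{Rotation-invariant data}

Let $\sigma$ be smooth, with bounded derivatives of order $0$ to $4$. Let $x$ be sub-Gaussian and $y$ bounded, and suppose that their joint law is invariant under orthogonal transformations of $x$. The centered isotropic Gaussians of \cite{MMN18} are a special case. Take $\rho_0=\delta_0$. This is a fixed point of the DD, which predicts that the network never moves.

For the GDD, symmetry and uniqueness give $m_t(0)=0$ and $Q_t(0,0)=(q_t/D)I_D$. Put $\tau=|x|/\sqrt D$ and $\Lambda(y,s)=2(y-\sigma(s))\sigma'(s)$. Let $S_t=\tau\sqrt{q_t}\,G$, with $G$ an independent standard normal. The trace of \eqref{eq:GDD} is a single ordinary differential equation:
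\[
\dot q_t=2\,\E[\Lambda(y,S_t)S_t]+\eps D\;\E[\tau^2\Lambda(y,S_t)^2],\qquad q_0=0,\qquad\bar R_t=\E(y-\sigma(S_t))^2 .
\]

\subsection{Failure of the distributional dynamics}\label{sec:sine}

In the last example, take $x\sim\mathsf N(0,I_D)$, an independent uniform sign $y$, and $\sigma=\sin$. All neurons remain equal, and
\[
R_N(\bth^k)=1+\tfrac12\big(1-e^{-2|\theta_1^k|^2}\big),\qquad R(\rho_t)=1 .
\]
The gap is of order $\eps D$ at time one. Moreover, the true law $\rho$ of $\theta_1^k$ is symmetric, so it also has $R(\rho)=1$. Even the exact law of one neuron, inserted in $R$, gives the wrong risk. This is why the GDD keeps the covariance between neurons.

\subsection{Limits of deterministic descriptions}\label{sec:linear}

Take $x=e_1$, a uniform sign $y$, and $\rho_0$ uniform on $\{0,e_1\}$. Let $\sigma$ be a fixed smooth compactly supported function with $\sigma(s)=s$ on $[-3,3]$. Here the risk fluctuates because of both the initialization and the labels.

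\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ such that the following holds for all $N,D\ge1$ and $\eps\le\min(1/4,1/D)$, with $n=\lfloor1/\eps\rfloor$.
\begin{enumerate}
\item[(a)] In the model of Section \ref{sec:sine}, with probability at least $c$,
\[
|\theta_1^n|\ge c\sqrt{\eps D}\qquad\text{and}\qquad R_N(\bth^n)-R(\rho_{n\eps})\ge c\,\eps D .
\]
\item[(b)] In the model of Section \ref{sec:linear}, for every number $\bar R$, we have $|R_N(\bth^n)-\bar R|\ge c\sqrt{1/N\vee\eps}$ with probability at least $c$.
\end{enumerate}
\end{proposition}

Both models satisfy all assumptions of the next section with an absolute constant $K$.

\section{General results}

We now state our results for the iteration \eqref{eq:SGD}. All proofs are in the Supplementary Information.

We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|_p=(\E|X|^p)^{1/p}$. A random vector $X$, not necessarily centered, is \emph{$K$-sub-Gaussian} if $\|\ip vX\|_p\le K\sqrt p\,|v|$ for all $v$ and all $p\ge2$. Fix $K\ge1$ and $\alpha\in[0,1]$.

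\begin{itemize}
\item[{\sf A1.}] The function $\xi\ge0$ is bounded by $K$ and $K$-Lipschitz. Further, $0\le\lambda\le K$, $\beta\ge D/K$, and the scalar $\lambda|\theta_1^0|$ is $K$-sub-Gaussian.
\item[{\sf A2.}] We have $|y|,|\sigma_*|\le K$, and $\nabla_\theta\sigma_*(x;\theta)$ is $K$-sub-Gaussian for each $\theta$. The gradients of $V$ and $U$ can be taken under the expectation.
\item[{\sf A3}$_\alpha$.] The maps $\nabla V$ and $\nabla_1U$ are bounded by $K$ and $K$-Lipschitz. If $\alpha>0$, they are differentiable, and their differentials are $\alpha$-H\"older with constant $K$.
\end{itemize}

For plain SGD and $\alpha=0$, this is the setting of \cite[Theorem 3]{MMN18}, and $\rho_0$ is arbitrary. For noisy SGD, {\sf A1} adopts the scaling of \cite{MMM19}, under which weight decay and injected noise move a neuron by $O(1)$ per unit time. This is narrower than the range $\beta\ge1$ of \cite{MMN18}. The GDD uses the following structural condition, which implies {\sf A2} and {\sf A3}$_1$ with a larger constant.

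\begin{itemize}
\item[{\sf R.}] We have $|y|\le K$ and $\sigma_*(x;\theta)=\sigma(A(x)^\sT\theta)$. Here $A(x)\in\R^{D\times r}$ has $r\le K$ columns, each $K$-sub-Gaussian, and $\sigma\in C^4(\R^r)$ has derivatives of order $0,\dots,4$ bounded by $K$.
\end{itemize}

The basic case is $A(x)=x$. The coordinates of $x$ may be dependent, and $y$ may depend on $x$ in any way.

We measure the error through observables
\[
\phi_N(\bth)=\frac1{N^2}\sum_{i,j=1}^N\phi(\theta_i,\theta_j),\qquad\phi:\R^D\times\R^D\to\R .
\]
These include the averages $N^{-1}\sum_if(\theta_i)$. They also include the risk $R_N$, for which $\phi(\theta,\theta')=\E y^2+V(\theta)+V(\theta')+U(\theta,\theta')$. Up to a constant factor, this $\phi$ is allowed in both theorems below. Our error terms are
\[
\delta=\sqrt{1/N\vee\eps},\qquad\mathsf{err}(z)=\delta\,\big(\sqrt{\log(1/\delta)}+z\big).
\]

\subsection{Approximation: Gaussian distributional dynamics}

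To cover noisy SGD, we let the label of a neuron be the path it would follow in the absence of data. Labels belong to $\cU=C(\R_{\ge0};\R^D)$, and $\nu$ is the law of the solution of
\begin{equation}\label{eq:label}
du_t=-2\lambda\xi(t)u_t\,dt+\sqrt{4\xi(t)/\beta}\,dW_t,\qquad u_0\sim\rho_0 .
\end{equation}
We set $\Theta_t(u)=u_t+Y_t(u)$ and leave \eqref{eq:GDD} unchanged. For plain SGD the paths are constant, as in the overview. Call $(m,Q)$ \emph{admissible} on $[0,T]$ if it is bounded and continuous in $(t,u,v)$ and each $Q_t$ is a positive semidefinite kernel.

\begin{proposition}\label{prop:wp}
Assume {\sf A1}, {\sf R} and $\eps\le1$. For every $T$ and every probability measure $\nu$ on $\cU$, the system \eqref{eq:GDD} has a unique admissible solution on $[0,T]$. There is $C=C(K)$ such that
\[
|m_t(u)|\le Ce^{CT},\qquad|Q_t(u,v)|\le Ce^{CT}\eps .
\]
\end{proposition}

The GDD prediction for $\phi_N$ is
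\[
\bar\phi_t=\iint\E\,\phi\big(\Theta_t(u),\Theta_t(v)\big)\,\nu(du)\,\nu(dv),
\]
which equals $\bar R_t$ in the case of the risk. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Assume {\sf A1}, {\sf R} and $\eps\le\min(1,K/D)$. There is a constant $C$, depending only on $K$, such that the following holds for all $N\ge1$, all $T,z\ge1$, and all $\phi\in C^3$ whose derivatives of order $0,\dots,3$ are bounded by $1$.
\begin{enumerate}
\item[(a)] For each $k\le T/\eps$, with probability at least $1-e^{-z^2}$,
\[
|\phi_N(\bth^k)-\bar\phi_{k\eps}|\le Ce^{CT}\delta z .
\]
\item[(b)] With probability at least $1-e^{-z^2}$,
\[
\max_{k\le T/\eps}|\phi_N(\bth^k)-\bar\phi_{k\eps}|\le Ce^{CT}\mathsf{err}(z).
\]
\item[(c)] If $\nu$ is replaced by the empirical distribution of the $N$ labels, then (a) and (b) hold with $\delta=\sqrt\eps$, for every $N$.
\end{enumerate}
\end{theorem}

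In (c), the label of neuron $i$ starts at $\theta_i^0$ and is driven by the Brownian motion whose increments are $\sqrt\eps\,g_i^k$. This part gives a finite system of ordinary differential equations with the accuracy of \cite{V22}, without Gaussian inputs or a teacher model.

\begin{remark}\rm
Trained output weights are covered for plain SGD, at the cost of a worse dependence on $T$. Let $\sigma_*(x;\theta)=a\,\sigma(\ip wx+b)$, with $\sigma$, $x$, $y$ as in {\sf R} and $|a_i^0|\le K$. Then $\max_i|a_i^{k+1}|\le(1+C\eps)\max_i|a_i^k|+C\eps$, so $|a_i^k|\le Ce^{CT}$. Smoothly truncating the factor $a$ above this level does not change the iterates. The truncated activation satisfies {\sf R} with $r=2$. Theorem \ref{thm:main} applies to its GDD, with a constant $C(K,T)$ in place of $Ce^{CT}$.
\end{remark}

\subsection{Approximation: distributional dynamics}

Our second theorem concerns the uncorrected PDE and does not use {\sf R}.

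\begin{theorem}\label{thm:DD}
Assume {\sf A1}, {\sf A2}, {\sf A3}$_\alpha$ and $\eps\le1$. Let $\phi$ be bounded by $1$ and $1$-Lipschitz. If $\alpha>0$, assume also that $\nabla\phi$ is $\alpha$-H\"older with constant $1$. There is $C=C(K)$ such that, for all $T,z\ge1$, with probability at least $1-e^{-z^2}$,
\[
\max_{k\le T/\eps}\Big|\phi_N(\bth^k)-\iint\phi\,d\rho_{k\eps}\,d\rho_{k\eps}\Big|\le Ce^{CT}\Big[\mathsf{err}(z)+(\eps D)^{(1+\alpha)/2}\Big].
\]
For a single value of $k$, the term $\mathsf{err}(z)$ can be replaced by $\delta z$.
\end{theorem}

For plain SGD, the case $\alpha=0$ contains \eqref{eq:MMN} and \eqref{eq:MMM}, and every $\alpha>0$ improves the power of $\eps D$. Proposition \ref{prop:lower}(a) shows that both endpoints are sharp. Use the risk for $\alpha=1$, and $\phi(\theta,\theta')=|\theta|\wedge1$ for $\alpha=0$.

\section{Discussion and future directions}

For smooth activations and a fixed time, the worst-case error of the DD is of order $N^{-1/2}+\eps^{1/2}+\eps D$. The first two terms are random fluctuations, which no deterministic theory can capture. The third is a bias. The GDD removes it, even when it is of order one, so the restriction $\eps D\ll1$ is not intrinsic to a deterministic description of SGD.

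Three questions remain open. $(i)$ We have not improved the factor $e^{CT}$. $(ii)$ Theorem \ref{thm:main} needs four derivatives of the activation and three of the observable. It does not cover piecewise linear activations or observables that are only Lipschitz. $(iii)$ The GDD is a larger system than the DD. Finding further classes of data for which it reduces to a few equations would help in studying how the step size affects feature learning.

\newpage
\section*{\hfil Supplementary information\hfil}
\numberwithin{equation}{section}

\section{Notations}

\begin{itemize}
\item $C$ is a constant depending only on $K$, and $M$ is a quantity of the form $Ce^{CT}$. Both may change from line to line. Times lie in $[0,T]$, steps lie in $[0,T/\eps]$, and $p\ge2$.
\item Theorem \ref{thm:DD} is trivial when $\eps D>1$. In the proofs of both theorems we may therefore assume $\eps D\le K$.
\item The norm of a tensor is its supremum over unit vectors. For $\boldsymbol v\in(\R^D)^N$ we set $|\boldsymbol v|_N^2=N^{-1}\sum_i|v_i|^2$.
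\item A sample is denoted by $\zeta=(x,y)$. We define
\begin{align*}
H(\theta,\theta';\zeta)&=2\big(y-\sigma_*(x;\theta')\big)\nabla_\theta\sigma_*(x;\theta),&B&=\E_\zeta H=-2\nabla V-2\nabla_1U,\\
F_i(\bth;\zeta)&=\frac1N\sum_jH(\theta_i,\theta_j;\zeta),&b_i&=\E_\zeta F_i .
\end{align*}
Given the past, $Z_i^k=F_i(\bth^k;\zeta_k)-b_i(\bth^k)$ is centered and $C$-sub-Gaussian.
\item The standard facts (F1)--(F4) and (G1)--(G3) are stated in Appendix \ref{app}.
\end{itemize}

Under {\sf R}, write $A=A(x)$. By (F1), $\|A\|_p\le C(\sqrt D+\sqrt p)$. For $0\le j\le3$ and $w_1,\dots,w_j\in\R^{2D}$, the derivative $\nabla^jH[w_1,\dots,w_j]$ has the form $Ac$ with $|c|\le C\prod_a|A^\sT w_a|$. Here $A^\sT$ acts on both halves of $w_a$. H\"older's inequality gives, uniformly in $(\theta,\theta')$,
\begin{equation}\label{eq:H}
|\nabla^jB|\le C,\qquad\big\|\nabla^jH[w_1,\dots,w_j]\big\|_6\le C\sqrt D\prod_a|w_a| .
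\end{equation}

\section{General results: Preliminary estimates}

Realize $\sqrt\eps\,g_i^k$ as the increment of a Brownian motion $W_i$ on $[k\eps,(k+1)\eps]$. Let $u_i=(u_{i,t})_{t\ge0}$ solve \eqref{eq:label} with noise $W_i$ and $u_{i,0}=\theta_i^0$, and write $\bu_t=(u_{i,t})_{i\le N}$. Let $\cG$ be the $\sigma$-algebra generated by all the $\theta_i^0$ and $W_i$. Define the $\cG$-measurable sequence
\[
o_i^0=\theta_i^0,\qquad o_i^{k+1}=(1-2\lambda s_k)o_i^k+\sqrt{4s_k/\beta}\,g_i^k .
\]
Given $\cG$, the difference $\bvt^k=\bth^k-\bo^k$ is a Markov chain:
\begin{equation}\label{eq:chain}
\vartheta_i^0=0,\qquad\vartheta_i^{k+1}=(1-2\lambda s_k)\vartheta_i^k+s_kF_i(\bvt^k+\bo^k;\zeta_k).
\end{equation}
For plain SGD, $\bo^k=\bu_t=\bth^0$ at all times.

\begin{lemma}\label{lem:basic}
Assume {\sf A1} and {\sf A2}. For $t\in[k\eps,(k+1)\eps]$, and for $k\le n$,
\[
\|o_i^k-u_{i,t}\|_p\le M\sqrt{\eps p},\qquad\Big\|\max_{k\le\ell\le n}|\theta_i^\ell-\theta_i^k|\Big\|_p\le M\sqrt{(n-k)\eps p}.
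\]
\end{lemma}

\begin{proof}
Since $D/\beta\le K$, we have $\|\beta^{-1/2}\int f\,dW_i\|_p\le C(p\int f^2)^{1/2}$ for every deterministic scalar $f$. Gronwall's inequality gives $\|\lambda u_{i,t}\|_p\le M\sqrt p$, and hence $\|u_{i,t}-u_{i,k\eps}\|_p\le M\sqrt{\eps p}$. With $[s]=\eps\lfloor s/\eps\rfloor$,
\begin{align*}
o_i^k-u_{i,k\eps}={}&-2\lambda\sum_{\ell<k}s_\ell(o_i^\ell-u_{i,\ell\eps})-2\lambda\int_0^{k\eps}\big(\xi([s])u_{i,[s]}-\xi(s)u_{i,s}\big)ds\\
&+\frac2{\sqrt\beta}\int_0^{k\eps}\big(\sqrt{\xi([s])}-\sqrt{\xi(s)}\big)dW_i .
\end{align*}
Both integral terms have $L^p$ norm at most $M\sqrt{\eps p}$. For the second we use $(\sqrt a-\sqrt b)^2\le|a-b|$. Gronwall's inequality proves the first claim.

For the second claim, write
\[
\theta_i^{\ell+1}-\theta_i^\ell=s_\ell\big(b_i(\bth^\ell)-2\lambda\theta_i^\ell\big)+\big(s_\ell Z_i^\ell+\sqrt{4s_\ell/\beta}\,g_i^\ell\big).
\]
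The last bracket is a martingale difference, and it is conditionally $C\sqrt{\eps/D}$-sub-Gaussian. By (F2), the maximum of its partial sums over $n-k$ steps has $L^p$ norm at most $C\sqrt{(n-k)\eps p}$. Since $|b_i|\le C$, Gronwall's inequality gives $\|\lambda\theta_i^\ell\|_p\le M\sqrt p$. The drift thus contributes at most $M(n-k)\eps\sqrt p$, and $(n-k)\eps\le T$.
\end{proof}

The next lemma reduces both theorems to moment bounds at a fixed step.

\begin{lemma}\label{lem:tails}
Let $\phi$ be $1$-Lipschitz, $\eta\ge0$ and $\sqrt\eps\le\delta\le1$. Suppose that deterministic numbers $c_k$ satisfy
\[
\|\phi_N(\bth^k)-c_k\|_p\le M(\eta+\delta\sqrt p)\qquad\text{for all }k\text{ and }p .
\]
Then, for $z\ge1$, each of the following bounds holds with probability at least $1-e^{-z^2}$:
\[
|\phi_N(\bth^k)-c_k|\le M(\eta+\delta z)\ \text{ for a given }k,\qquad\max_k|\phi_N(\bth^k)-c_k|\le M(\eta+\mathsf{err}(z)).
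\]
If $\delta=\sqrt\eps$, the $c_k$ may be random.
\end{lemma}

\begin{proof}
Markov's inequality gives $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$. Taking $p=2z^2$ proves the first bound.

Next, split the steps into at most $2T/\delta^2$ blocks of at most $\lceil\delta^2/\eps\rceil$ consecutive steps. By Lemma \ref{lem:basic}, the oscillation of $\phi_N(\bth^k)$ on a block has $L^p$ norm at most $M\delta\sqrt p$. By the hypothesis with $p=2$, the oscillation of $c_k$ on a block is then at most $M(\eta+\delta)$. Hence the maximum of $|\phi_N(\bth^k)-c_k|$ on a block has $L^p$ norm at most $M(\eta+\delta\sqrt p)$. Take $p=2z^2+\log(2T/\delta^2)$ and a union bound over blocks. If $\delta=\sqrt\eps$, each block is a single step and no oscillation bound is needed.
\end{proof}

\section{General results: Dynamics}

\subsection{Proof of Proposition \ref{prop:wp}: Existence and uniqueness}

Let $(m,Q)$ be admissible. The associated Gaussian field is continuous in $L^2$, so it has a measurable version. Put $\bar F_t(u)=\E F_t(u)$ and $\Sigma_t(u,v)=\E[F_t(u)F_t(v)^\sT]$. For bounded continuous $f:\cU\to\R^D$, put
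\[
(\cJ_tf)(u)=\int\E\big[\nabla B(\Theta_t(u),\Theta_t(u'))\big]\big(f(u),f(u')\big)\,\nu(du')-2\lambda f(u).
\]
The vector $F_t(u)$ is $C$-sub-Gaussian, so $|\bar F_t(u)|$ and $|\Sigma_t(u,v)|$ are at most $C$. By \eqref{eq:H}, $\cJ_t$ has norm at most $C$ for the supremum norm. By (G1), the system \eqref{eq:GDD} is equivalent to
\[
\partial_tm_t=\xi(t)(\bar F_t-2\lambda m_t),\qquad\partial_tQ_t=\xi(t)\big(\cJ_tQ_t+Q_t\cJ_t^\sT\big)+\eps\,\xi(t)^2\Sigma_t .
\]
Here the two copies of $\cJ_t$ act on the first and second argument of $Q_t$, respectively.

Freeze the coefficients $(\bar F,\Sigma,\cJ)$ and let $(m',Q')$ solve the resulting linear equations. Let $S_{s,t}$ be the propagator of $\xi(t)\cJ_t$, defined by its Dyson series with time integrals taken pointwise in $u$. It has norm at most $e^{CT}$, and
\[
|m'_t(u)|\le CT,\qquad Q'_t=\eps\int_0^t\xi(s)^2\,S_{s,t}\Sigma_sS_{s,t}^\sT\,ds .
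\]
The kernel $\Sigma_s$ is positive semidefinite, hence so is $Q_t'$, and $|Q'_t(u,v)|\le M\eps$. Thus $(m,Q)\mapsto(m',Q')$ maps admissible pairs to admissible pairs that satisfy the claimed bounds.

Each coefficient is a $\nu$-average of Gaussian expectations of entries of $B$, $\nabla B$ or $\E_\zeta[HH^\sT]$, evaluated at no more than four labels. These functions have two bounded continuous derivatives. By (G2), applied along a segment, the coefficients are Lipschitz in $(m_t,Q_t)$ for the supremum norm, with a constant that may depend on $D$. By Gronwall's inequality, two inputs at distance $e(t)$ have outputs at distance at most $C_{K,D,T}\int_0^te(s)ds$. Some iterate of the map is therefore a contraction on the complete space of admissible pairs. Its unique fixed point is the solution.\qed

\subsection{Proof of Theorem \ref{thm:main}: Regularity and concentration}

For $h:(\R^D)^N\to\R$ and $I=(i_1,\dots,i_j)\in[N]^j$, let $\nabla_Ih$ be the tensor of derivatives with respect to the neurons $i_1,\dots,i_j$. Let $\#I$ be the number of distinct entries of $I$. We call a bounded $C^3$ function $h$ \emph{regular} if
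\[
\sup|\nabla_Ih|\le MN^{-\#I}\qquad\text{for all }I\in[N]^j,\ 1\le j\le3 .
\]
We will repeatedly use $\sum_{I\in[N]^j}N^{-\#I}\le5$ for $j\le3$.

Fix $n\le T/\eps$ and condition on $\cG$. Let $P_k$ be the transition operator of \eqref{eq:chain} at step $k$, and define
\[
h_n(\bvt)=\phi_N(\bvt+\bo^n),\qquad h_k=P_kh_{k+1}\quad(k<n).
\]

\begin{lemma}\label{lem:reg}
The functions $h_0,\dots,h_n$ are regular, with a common deterministic constant $M$.
\end{lemma}

\begin{proof}
Start the chain at step $k$ from $\bvt$. Fix $I=(i_1,\dots,i_j)$ with $j\le3$, and unit vectors $v_1,\dots,v_j$. For a nonempty $S\subseteq\{1,\dots,j\}$, let $J^\ell_{i,S}$ be the mixed derivative of $\vartheta_i^\ell$ with respect to $(\vartheta_{i_a})_{a\in S}$, in the directions $(v_a)_{a\in S}$. Put $I_S=\{i_a:a\in S\}$. We prove by induction on $|S|$ that
\begin{equation}\label{eq:J}
\|J^\ell_{i,S}\|_{6/|S|}\le Mw_{i,S},\qquad w_{i,S}=N^{-|I_S\setminus\{i\}|}.
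\end{equation}

Let $q=6/|S|$ and $a_\ell=\max_i\|J^\ell_{i,S}\|_q/w_{i,S}$, so that $a_k\le1$. By the chain rule,
\[
J^{\ell+1}_{i,S}=(1-2\lambda s_\ell)J^\ell_{i,S}+s_\ell G,\qquad G=\frac1N\sum_{i'}\sum_\pi\nabla^{|\pi|}H(\theta_i^\ell,\theta_{i'}^\ell;\zeta_\ell)\big[(J^\ell_{i,P},J^\ell_{i',P}):P\in\pi\big],
\]
where $\pi$ ranges over the partitions of $S$. For each $\pi$ we have $\sum_{P\in\pi}|I_P\setminus\{i,i'\}|\ge|I_S\setminus\{i,i'\}|$. Use the definition of $a_\ell$ for the partition with one block, and H\"older's inequality with the induction hypothesis for the others. This gives
\begin{equation}\label{eq:prod}
\Big\|\prod_{P\in\pi}\big|(J^\ell_{i,P},J^\ell_{i',P})\big|\Big\|_q\le(2a_\ell+M)\,N^{-|I_S\setminus\{i,i'\}|}.
\end{equation}
For $E\subseteq[N]$ with $|E|\le3$, separating the cases $i'\in E$ and $i'\notin E$ gives
\begin{equation}\label{eq:count}
\frac1N\sum_{i'}N^{-|E\setminus\{i'\}|}\le4N^{-|E|}.
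\end{equation}
The sample $\zeta_\ell$ is independent of $\bth^\ell$ and of the $J^\ell$. Hence \eqref{eq:H}, \eqref{eq:prod} and \eqref{eq:count} imply
\[
\|\E_{\zeta_\ell}G\|_q\le(Ca_\ell+M)w_{i,S},\qquad\|G-\E_{\zeta_\ell}G\|_q\le\sqrt D\,(Ca_\ell+M)w_{i,S}.
\]
By (F4) and $\eps D\le K$,
\[
a_{\ell+1}^2\le\big((1+C\eps)a_\ell+M\eps\big)^2+\eps^2D\,(Ca_\ell+M)^2\le(1+C\eps)a_\ell^2+M\eps .
\]
Iterating proves \eqref{eq:J}.

Now apply the chain rule to $\phi_N(\bth^n)$, use \eqref{eq:prod}, and apply \eqref{eq:count} twice. The derivative indexed by $I$ and $v_1,\dots,v_j$ has $L^2$ norm at most $MN^{-\#I}$. We may differentiate under the expectation, because all these derivatives are bounded by polynomials in the $|A(x_\ell)|$, uniformly in $\bvt$.
\end{proof}

\begin{lemma}\label{lem:conc}
We have $\|\phi_N(\bth^n)-h_0(0)\|_p\le M\sqrt{\eps p}$.
\end{lemma}

\begin{proof}
Given $\cG$, the sequence $h_k(\bvt^k)$ is a martingale from $h_0(0)$ to $\phi_N(\bth^n)$. Let $\bvt'=(1-2\lambda s_k)\bvt^k$ and $F_i=F_i(\bth^k;\zeta_k)$. The $k$-th increment is the conditionally centered version of
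\[
h_{k+1}(\bvt^{k+1})-h_{k+1}(\bvt')=s_k\sum_i\ip{\nabla_ih_{k+1}(\bvt')}{F_i}+\mathrm{Rem}.
\]
By regularity, the first term is conditionally $M\eps$-sub-Gaussian. Since $|F_i|\le C|A|$, regularity also gives $|\mathrm{Rem}|\le M\min(\eps^2|A|^2,\eps|A|)$. For $p\le D$, the first bound gives a conditional $L^p$ norm at most $M\eps^2D\le M\eps$. For $p>D$, the second gives at most $M\eps\sqrt p$. So the increments are conditionally $M\eps$-sub-Gaussian, and (F2) concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: The Gaussian closure}

We still condition on $\cG$. In the next two lemmas, $\E$ averages over the Gaussian field and an independent sample $\zeta$. Let $\bY_t=(Y_t(u_i))_{i\le N}$. By Proposition \ref{prop:wp}, each block of its covariance has norm at most $M\eps$. Since $\eps D\le K$, we also have $\|Y_t(u_i)\|_3\le M$. Define
\[
d_t=\Big(\E\Big[\frac1N\sum_i\sigma_*(x;\Theta_t(u_i))-\hat y_t(x)\Big]^2\Big)^{1/2},\qquad\Delta_t=|\bo^{\lfloor t/\eps\rfloor}-\bu_t|_N .
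\]
We compare both SGD and the GDD with the operator
\[
\cL_{t,\bo}h(\bvt)=\xi(t)\sum_i\ip{\nabla_ih(\bvt)}{b_i(\bvt+\bo)-2\lambda\vartheta_i}+\frac{\eps\,\xi(t)^2}2\sum_{i,l}\E_\zeta\nabla_{il}h(\bvt)\big[F_i,F_l\big],
\]
in which $F_i=F_i(\bvt+\bo;\zeta)$. The following lemma is the central estimate.

\begin{lemma}\label{lem:closure}
If $h$ is regular, then
\[
\Big|\frac d{dt}\E h(\bY_t)-\E\,\cL_{t,\bu_t}h(\bY_t)\Big|\le M(\sqrt\eps+d_t).
\]
\end{lemma}

\begin{proof}
Write $\bY=\bY_t=(Y_i)_{i\le N}$, $\bar h_i=\E\nabla_ih(\bY)$ and $\bar h_{il}=\E\nabla_{il}h(\bY)$. For a family $G=(G_i)_{i\le N}$ of random vectors, set
\[
\mathrm I(G)=\sum_i\ip{\bar h_i}{\E G_i}+\sum_{i,l}\E\,\bar h_{il}[G_i,Y_l-\E Y_l],\qquad\mathrm{II}(G)=\sum_{i,l}\E\,\bar h_{il}[G_i,G_l].
\]
By (G1), $\mathrm I(\bY)=\E\sum_i\ip{\nabla_ih(\bY)}{Y_i}$. Put $F^\nu_i=F_t(u_i)$. Then (G2) and \eqref{eq:GDD} give
\begin{equation}\label{eq:ddt}
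\frac d{dt}\E h(\bY_t)=\xi(t)\,\mathrm I(F^\nu)+\frac{\eps\,\xi(t)^2}2\,\mathrm{II}(F^\nu)-2\lambda\xi(t)\,\E\sum_i\ip{\nabla_ih(\bY)}{Y_i}.
\end{equation}

\noindent{\bf Step 1. Finite width.} Let $F_i=F_i(\bY+\bu_t;\zeta)$. Then $F_i^\nu-F_i=Ac_i$ with $\|c_i\|_2\le Cd_t$. By Cauchy--Schwarz and the independence of $A$ and $\bY$,
\[
|\E[Ac_i]|\le Cd_t,\qquad\big|\E\,\bar h_{il}[Ac_i,Y_l-\E Y_l]\big|\le Cd_t\,\big\|A^\sT\bar h_{il}(Y_l-\E Y_l)\big\|_2\le Md_t\,|\bar h_{il}| .
\]
Since $|F_i|,|F_i^\nu|\le C|A|$, we also have $|\mathrm{II}(F^\nu)-\mathrm{II}(F)|\le Md_t\|A\|_4^2\le MDd_t$. Replacing $F^\nu$ by $F$ in \eqref{eq:ddt} therefore costs at most $Md_t$.

\medskip
\noindent{\bf Step 2. Interpolation for a fixed sample.} Fix $\zeta$, and let $a_1,\dots,a_r$ be the columns of $A$. Then $F_i=\sum_\mu\psi_{i\mu}(\bY)\,a_\mu$, where
\[
\psi_{i\mu}(\bY)=2\Big(y-\frac1N\sum_j\sigma\big(A^\sT(Y_j+u_{j,t})\big)\Big)\,\partial_\mu\sigma\big(A^\sT(Y_i+u_{i,t})\big).
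\]
Let $\psi$ be one of the $\psi_{i\mu}$, or a product of two of them. It is a function of the $Nr$ scalars $\ip{a_\mu}{Y_j}$, which we index by $\gamma=(j,\mu)$. Its partial derivatives in these scalars satisfy, at every point,
\begin{equation}\label{eq:l1}
\sum_\gamma|\partial_\gamma\psi|+\sum_{\gamma,\gamma'}|\partial_\gamma\partial_{\gamma'}\psi|\le C .
\end{equation}
Let $q_\gamma=\Cov(\bY,\ip{a_\mu}{Y_j})\in(\R^D)^N$. Its $l$-th block is $Q_t(u_l,u_j)a_\mu$, so
\begin{equation}\label{eq:q}
\max_l|(q_\gamma)_l|\le M\eps|A| .
\end{equation}
Let $\bY^\tau$ be a $\tau$-correlated copy of $\bY$, and set $\Gamma(\tau)=\E[f(\bY)\psi(\bY^\tau)]$. By (G3),
\begin{align*}
\Gamma'(\tau)&=\sum_\gamma\E\big[\nabla f(\bY)[q_\gamma]\;\partial_\gamma\psi(\bY^\tau)\big],\\
\Gamma''(\tau)&=\sum_{\gamma,\gamma'}\E\big[\nabla^2f(\bY)[q_\gamma,q_{\gamma'}]\;\partial_\gamma\partial_{\gamma'}\psi(\bY^\tau)\big].
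\end{align*}
These hold for bounded $f$ with one, respectively two, bounded continuous derivatives.

\medskip
\noindent{\bf Step 3. The drift.} Take $f=\ip{\nabla_ih}{a_\mu}$ and $\psi=\psi_{i\mu}$. Sum over $i,\mu$ and average over $\zeta$. The terms $\Gamma(1)$ then add up to $\E\sum_i\ip{\nabla_ih(\bY)}{F_i}$. By (G1), $\sum_\gamma q_\gamma\,\E\partial_\gamma\psi=\Cov(\bY,\psi)$, so the terms $\Gamma(0)+\Gamma'(0)$ add up to $\mathrm I(F)$. By \eqref{eq:l1}, \eqref{eq:q} and regularity,
\[
\sum_{i,\mu}\sup_\tau|\Gamma''(\tau)|\le C|A|\,(M\eps|A|)^2\sum_{i,l,l'}\sup|\nabla_{ill'}h|\le M\eps^2|A|^3 .
\]
Taylor's formula in $\tau$ gives
\[
\Big|\E\sum_i\ip{\nabla_ih(\bY)}{F_i}-\mathrm I(F)\Big|\le M\eps^2D^{3/2}.
\]

\noindent{\bf Step 4. The diffusion.} Take $f=\nabla_{il}h[a_\mu,a_{\mu'}]$ and $\psi=\psi_{i\mu}\psi_{l\mu'}$. Sum over $i,l,\mu,\mu'$ and average over $\zeta$. The terms $\Gamma(1)$ add up to $\E\sum_{i,l}\nabla_{il}h(\bY)[F_i,F_l]$, and the terms $\Gamma(0)$ add up to $\mathrm{II}(F)$. As in Step 3, the sum of the $\sup_\tau|\Gamma'(\tau)|$ is at most $M\eps|A|^3$. Hence
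\[
\eps\,\Big|\E\sum_{i,l}\nabla_{il}h(\bY)[F_i,F_l]-\mathrm{II}(F)\Big|\le M\eps^2D^{3/2}.
\]
Insert Steps 1, 3 and 4 in \eqref{eq:ddt}, and use $\eps^2D^{3/2}\le K^{3/2}\sqrt\eps$.
\end{proof}

\begin{lemma}\label{lem:step}
If $h$ is regular and $t\in[k\eps,(k+1)\eps)$, then
\[
\Big|\frac1\eps\,\E(P_kh-h)(\bY_{k\eps})-\E\,\cL_{t,\bu_t}h(\bY_t)\Big|\le M(\sqrt\eps+\Delta_t).
\]
\end{lemma}

\begin{proof}
Expand $h$ to second order in the increment $s_k(F_i-2\lambda\vartheta_i)_{i\le N}$, at $\bvt=\bY_{k\eps}$. The remainder has expectation at most $M\eps^3D^{3/2}$. The second order terms that contain $\lambda$ contribute at most $M\eps^2\sqrt D$. Both are at most $M\eps^{3/2}$, so
\begin{equation}\label{eq:taylor}
\Big|\frac1\eps\,\E(P_kh-h)(\bY_{k\eps})-\E\,\cL_{k\eps,\bo^k}h(\bY_{k\eps})\Big|\le M\sqrt\eps .
\end{equation}

By \eqref{eq:H}, we have $|b_i|+D^{-1/2}\|F_i\|_2\le C$ and
\[
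|b_i(\bth)-b_i(\bth')|+D^{-1/2}\|F_i(\bth;\zeta)-F_i(\bth';\zeta)\|_2\le C\big(|\theta_i-\theta_i'|+|\bth-\bth'|_N\big).
\]
Together with regularity, {\sf A1} and $\eps D\le K$, these bounds give
\begin{equation}\label{eq:Llip}
|\cL_{t,\bo}h(\bvt)-\cL_{t',\bo'}h(\bvt')|\le M\Big[(1+|\bvt|_N)\big(|t-t'|+|\bvt-\bvt'|_N\big)+|\bo-\bo'|_N\Big].
\end{equation}

It remains to couple $\bY_t$ with $\bY_{k\eps}$. Let $\bar{\boldsymbol X}_s=(\E_\zeta X_s(u_i))_{i\le N}$, whose blocks have $L^2$ norm at most $M$, and let $\boldsymbol F_s=(F_s(u_i))_{i\le N}$. By \eqref{eq:GDD}, $\partial_s\Cov(\bY_s)=\Pi_s^+-\Pi_s^-$, where
\[
\Pi_s^+=\frac{\xi(s)}2\Cov(\bar{\boldsymbol X}_s+\bY_s)+\eps\,\xi(s)^2\,\E[\boldsymbol F_s\boldsymbol F_s^\sT],\qquad\Pi_s^-=\frac{\xi(s)}2\Cov(\bar{\boldsymbol X}_s-\bY_s).
\]
Both matrices are positive semidefinite, and their diagonal blocks have trace at most $M$. Let $\boldsymbol G^\pm$ be centered Gaussian vectors with covariances $\int_{k\eps}^t\Pi_s^\pm ds$, independent of the fields. Then
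\[
\bY_t-\E\bY_t+\boldsymbol G^-\qquad\text{and}\qquad\bY_{k\eps}-\E\bY_{k\eps}+\boldsymbol G^+
\]
have the same law. By the gluing lemma we can realize them so that they are equal. Since $|\partial_sm_s|\le M$, this coupling satisfies $\E|\bY_t-\bY_{k\eps}|_N^2\le M\eps$. The lemma follows from \eqref{eq:taylor}, \eqref{eq:Llip} and Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\bY_0=0$ and $h_k=P_kh_{k+1}$, we have, conditionally on $\cG$,
\[
h_0(0)-\E h_n(\bY_{n\eps})=\sum_{k<n}\int_{k\eps}^{(k+1)\eps}\Big[\frac1\eps\,\E(P_kh_{k+1}-h_{k+1})(\bY_{k\eps})-\frac d{dt}\E h_{k+1}(\bY_t)\Big]dt .
\]
By Lemmas \ref{lem:reg}, \ref{lem:closure} and \ref{lem:step}, the integrand is at most $M(\sqrt\eps+d_t+\Delta_t)$ in absolute value. Put
\[
\Phi=\frac1{N^2}\sum_{i,j}\E\,\phi\big(\Theta_{n\eps}(u_i),\Theta_{n\eps}(u_j)\big),
\]
with the expectation over the field only. Since $\phi$ is $1$-Lipschitz, $|\E h_n(\bY_{n\eps})-\Phi|\le2\Delta_{n\eps}$. Thus
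\begin{equation}\label{eq:final}
|h_0(0)-\Phi|\le M\int_0^{n\eps}(\sqrt\eps+d_t+\Delta_t)\,dt+2\Delta_{n\eps}.
\end{equation}

We now take moments over $\cG$. Lemma \ref{lem:basic} and Minkowski's inequality give $\|\Delta_t\|_p\le M\sqrt{\eps p}$. The labels are i.i.d.\ with law $\nu$. So $d_t$ is the norm of an average of $N$ i.i.d.\ centered bounded elements of a Hilbert space, namely $L^2$ over the field and the sample. By (F3), $\|d_t\|_p\le C\sqrt{p/N}$. Changing one label changes $\Phi$ by at most $4/N$, and the mean of $\Phi$ is within $2/N$ of $\bar\phi_{n\eps}$. Hence (F3) also gives $\|\Phi-\bar\phi_{n\eps}\|_p\le C\sqrt{p/N}$. With \eqref{eq:final} and Lemma \ref{lem:conc}, we obtain
\[
\|\phi_N(\bth^n)-\bar\phi_{n\eps}\|_p\le M\delta\sqrt p .
\]
Lemma \ref{lem:tails} with $\eta=0$ proves (a) and (b).

For (c), the empirical distribution of the labels is $\cG$-measurable, and Proposition \ref{prop:wp} holds for every $\nu$. So \eqref{eq:final} remains valid, now with $d_t=0$ and $\Phi=\bar\phi_{n\eps}$. The last display then holds with $\delta=\sqrt\eps$, and Lemma \ref{lem:tails} applies again.
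\end{proof}

\subsection{Proof of Theorem \ref{thm:DD}: The error of the PDE}

Let $\tilde\bvt^k$ solve \eqref{eq:chain} with $F_i$ replaced by $b_i$, and put $\tilde\bth^k=\tilde\bvt^k+\bo^k$. This sequence is $\cG$-measurable. We first compare it with the PDE, by the coupling used in \cite{Szn91,MMN18,MMM19}. We then linearize SGD around it.

\medskip
\noindent{\bf Step 1. Finite width and discrete time.} The solution $\rho_t$ of \eqref{eq:DD} is the common law of the i.i.d.\ McKean--Vlasov processes $\bar\theta_i^t=u_{i,t}+\bar\vartheta_i^t$ \cite{Szn91,MMN18}, where
\[
\bar\vartheta_i^0=0,\qquad\partial_t\bar\vartheta_i^t=\xi(t)\Big[\int B(\bar\theta_i^t,\theta')\rho_t(d\theta')-2\lambda\bar\vartheta_i^t\Big].
\]
The path $\bar\vartheta_i^t$ is bounded by $M$ and is $M$-Lipschitz. By (F3), applied conditionally on $\bar\theta_i^t$,
\[
\Big\|b_i(\bar\bth^t)-\int B(\bar\theta_i^t,\theta')\rho_t(d\theta')\Big\|_p\le C\sqrt{p/N}.
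\]
Let $a_k=\max_i\|\tilde\vartheta_i^k-\bar\vartheta_i^{k\eps}\|_p$. Since $B$ and $\xi$ are Lipschitz, the last display and Lemma \ref{lem:basic} give $a_{k+1}\le(1+C\eps)a_k+M\eps\,\delta\sqrt p$. Hence $a_k\le M\delta\sqrt p$. Using Lemma \ref{lem:basic} once more, and (F3) for $\phi_N(\bar\bth^{n\eps})$, we get
\begin{equation}\label{eq:GDPDE}
\Big\|\phi_N(\tilde\bth^n)-\iint\phi\,d\rho_{n\eps}\,d\rho_{n\eps}\Big\|_p\le M\delta\sqrt p .
\end{equation}

\noindent{\bf Step 2. The linear response to gradient noise.} If $\alpha=0$, interpret $\nabla B$, $\nabla b_i$ and $\nabla\phi$ as zero. Let $\omega(s)=\min(s,s^{1+\alpha})$. For $f\in\{B,\phi\}$ and all $w,v\in\R^{2D}$,
\begin{equation}\label{eq:omega}
|f(w+v)-f(w)-\nabla f(w)v|\le C\,\omega(|v|).
\end{equation}
Define $\boldsymbol L^0=0$ and
\[
L_i^{k+1}=(1-2\lambda s_k)L_i^k+s_k\nabla b_i(\tilde\bth^k)\boldsymbol L^k+s_kZ_i^k .
\]
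Since $\sum_l|\nabla_lb_i|\le C$, the solution is $L_i^n=\sum_{k<n}s_k\sum_lS_{il}^{k,n}Z_l^k$, with $\cG$-measurable matrices that satisfy $\sum_l|S_{il}^{k,n}|\le M$. Given $\cG$, this is a sum of conditionally $M\eps$-sub-Gaussian martingale differences. By (F2), each pair $L=(L_i^n,L_j^n)$ is $M\sqrt\eps$-sub-Gaussian given $\cG$. By (F1), $\|L\|_p\le M\sqrt\eps(\sqrt D+\sqrt p)$. Use $\omega(s)\le s^{1+\alpha}$ when $p\le D$, and $\omega(s)\le s$ when $p>D$. With $\eta=(\eps D)^{(1+\alpha)/2}$, this gives
\begin{equation}\label{eq:omegaL}
\|\omega(|L|)\|_p\le M(\eta+\sqrt{\eps p}).
\end{equation}

\noindent{\bf Step 3. The remainder.} Let $\boldsymbol e^k=\bth^k-\tilde\bth^k-\boldsymbol L^k$. Then
\begin{align*}
e_i^{k+1}={}&(1-2\lambda s_k)e_i^k+s_k\big[b_i(\bth^k)-b_i(\tilde\bth^k+\boldsymbol L^k)\big]\\
&+s_k\big[b_i(\tilde\bth^k+\boldsymbol L^k)-b_i(\tilde\bth^k)-\nabla b_i(\tilde\bth^k)\boldsymbol L^k\big].
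\end{align*}
Bound the first bracket by the Lipschitz property of $B$, and the second by \eqref{eq:omega} and \eqref{eq:omegaL}. Gronwall's inequality yields $\max_i\|e_i^n\|_p\le M(\eta+\sqrt{\eps p})$.

Finally, by \eqref{eq:omega}, the difference $\phi(\theta_i^n,\theta_j^n)-\phi(\tilde\theta_i^n,\tilde\theta_j^n)$ equals $\nabla\phi(\tilde\theta_i^n,\tilde\theta_j^n)L$ up to an error $C\omega(|L|)+|e_i^n|+|e_j^n|$. The gradient is $\cG$-measurable, so the linear term has $L^p$ norm at most $M\sqrt{\eps p}$. Averaging over $i,j$ gives
\[
\|\phi_N(\bth^n)-\phi_N(\tilde\bth^n)\|_p\le M(\eta+\sqrt{\eps p}).
\]
The theorem follows from this bound, \eqref{eq:GDPDE} and Lemma \ref{lem:tails}.\qed

\section{Examples: Proof of Proposition \ref{prop:lower}}

\noindent{\bf Part (a).} All neurons equal $w^k$, where $w^0=0$, $w^{k+1}=w^k+\eps F(w^k;\zeta_k)$ and
\[
F(w;\zeta)=2\big(y-\sin\ip wx\big)\cos\ip wx\;x .
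\]
Gaussian integration gives $\E_\zeta F=-2e^{-2|w|^2}w$ and
\[
\E_\zeta|F|^2\ge4\,\E\big[|x|^2\cos^2\ip wx\big]=2D+2(D-4|w|^2)e^{-2|w|^2}\ge D .
\]
The last step uses $(1-4s)e^{-2s}\ge-1/2$ for $s\ge0$. Hence $\E|w^{k+1}|^2\ge(1-4\eps)\E|w^k|^2+\eps^2D$. Since $n\eps\ge3/4$, we obtain $\E|w^n|^2\ge(1-e^{-3})\eps D/4$.

The drift step does not increase $|w|$, so (F4) gives $\|w^{k+1}\|_4^2\le\|w^k\|_4^2+C\eps^2D$. Thus $\|w^n\|_4^2\le C\eps D$. By the Paley--Zygmund inequality, $|w^n|^2\ge c\,\eps D$ with probability at least $c$. Since $\eps D\le1$, the formula for $R_N$ in Section \ref{sec:sine} gives the claim after decreasing $c$.

\medskip
\noindent{\bf Part (b).} Let $\bar w^k$ be the average first coordinate of the neurons. While they remain in $[-2,2]e_1$, all neurons receive the same update, and $\bar w^{k+1}=(1-2\eps)\bar w^k+2\eps y_k$. By induction, $|\bar w^k|\le1$ and every neuron stays within distance one of $\bar w^ke_1$. So this recursion holds for all $k$.

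It follows that $R_N(\bth^n)=1+(\mu+S)^2$, where $\mu=(1-2\eps)^n/2\ge1/32$ and $S$ is a weighted sum of independent uniform signs, with
\[
\E S^2=\frac{\mu^2}N+4\eps^2\sum_{k<n}(1-2\eps)^{2k}\ge c\,\delta^2,\qquad\E S^4\le3(\E S^2)^2 .
\]
By Paley--Zygmund, $|S|\ge c\,\delta$ with probability at least $c$. The two numbers $1+(\mu\pm S)^2$ differ by $4\mu|S|$, so at least one is at distance $2\mu|S|$ or more from $\bar R$. Since $S$ is symmetric, the claim follows after decreasing $c$.\qed

\appendix
\section{Concentration inequalities and Gaussian identities}\label{app}

In this appendix $C$ is an absolute constant. The first three facts are standard; see \cite{Ver18,BLM13}.

\begin{itemize}
\item[(F1)] If $X\in\R^D$ is $a$-sub-Gaussian, then $\|X\|_p\le Ca(\sqrt D+\sqrt p)$. This follows from a union bound over a net of the sphere.
\item[(F2)] Let $(S_k)$ be a martingale in $\R^D$ with $S_0=0$ and conditionally $a$-sub-Gaussian increments. Then $S_n$ is $Ca\sqrt n$-sub-Gaussian, by the Azuma--Hoeffding argument. By Doob's inequality and (F1), $\|\max_{k\le n}|S_k|\|_p\le Ca\sqrt n(\sqrt D+\sqrt p)$.
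\item[(F3)] Let $X$ be a function of $N$ independent variables, and suppose that changing one of them changes $X$ by at most $a/N$. Then $\|X-\E X\|_p\le Ca\sqrt{p/N}$, by McDiarmid's inequality. In particular, an average of $N$ independent centered elements of a Hilbert space, each of norm at most $a$, has $L^p$ norm at most $Ca\sqrt{p/N}$.
\item[(F4)] If $q\ge2$ and $X,Z$ are random vectors in $L^q$ with $\E[Z\,|\,X]=0$, then
\[
\|X+Z\|_q^2\le\|X\|_q^2+(q-1)\|Z\|_q^2 .
\]
\end{itemize}

Fact (F4) expresses the uniform smoothness of $L^q$; see \cite{Pin94}. Here is the proof. We may assume $\|X\|_q>0$. The function $f(s)=\E|X+sZ|^q$ is convex with $f'(0)=0$, so it is positive. By H\"older's inequality, $f''\le q(q-1)f^{1-2/q}\|Z\|_q^2$. Since $2/q\le1$, we get $(f^{2/q})''\le2(q-1)\|Z\|_q^2$. Integrating twice gives (F4).

For the Gaussian identities, let $Y\sim\mathsf N(m,Q)$ be finite-dimensional, with $Q$ possibly singular. Functions are assumed bounded, with bounded continuous derivatives up to the order that appears.

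\begin{itemize}
\item[(G1)] Stein's identity: $\Cov(Y,f(Y))=Q\,\E\nabla f(Y)$.
\item[(G2)] If $Y_t\sim\mathsf N(m_t,Q_t)$ and $(m_t,Q_t)$ is $C^1$ in $t$, then
\[
\frac d{dt}\E f(Y_t)=\ip{\E\nabla f(Y_t)}{\dot m_t}+\frac12\operatorname{Tr}\big(\E\nabla^2f(Y_t)\,\dot Q_t\big).
\]
\item[(G3)] Let $Y'$ be an independent copy of $Y$. For $\tau\in[0,1]$, the $\tau$-correlated copy $Y^\tau=m+\tau(Y-m)+\sqrt{1-\tau^2}\,(Y'-m)$ satisfies
\[
\frac d{d\tau}\E[f(Y)\psi(Y^\tau)]=\E\ip{\nabla f(Y)}{Q\,\nabla\psi(Y^\tau)} .
\]
For $C^2$ functions this is (G2) applied to the pair $(Y,Y^\tau)$. The $C^1$ case follows by mollification.
\end{itemize}

\end{document}
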